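# Learning Graph Structure of All Orders from One Response per Subject, Using Node-Specific Features

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The graph of a multivariate Bernoulli model describes how $K$ binary responses occur together. It is normally learned from subjects on whom several responses are recorded. We study multi-task data, in which each subject has only **one** recorded response. We prove that the graph and the interactions of all orders can still be learned, provided that every node has an observed continuous feature that enters only its own main effect.

We assume bounded degree, bounded conditional log odds, and edge strengths bounded below. The node features are independent, or have a known joint law, and their conditional densities are bounded below. Their effects are unknown smooth functions, which may be weak but must not concentrate at their extreme values. All log odds ratios may also depend on unobserved features that are independent of the node features.

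Under these assumptions, $O(\log K)$ observations per task give, with high probability, the exact graph and the mean of every interaction to any fixed accuracy. The algorithm takes $O(K^2\log K)$ operations, which is linear in the size of the data, whatever the order of the interactions. No irrepresentable condition, hierarchy, correlation decay or genericity is needed. The constants are doubly exponential in the degree when the feature effects are known and the features are independent. In general we obtain them by compactness, without an explicit bound.

# Chapter 1. Overview

In the multivariate Bernoulli (MVB) model, the distribution of $Y=(Y_1,\dots,Y_K)$ given the features is described by conditional log odds ratios $f^\omega$, one for each set $\omega$ of nodes. Ding (2012) [9] proposed to learn these functions and the graph together, using a hierarchical structure penalty. That method is consistent for fixed $K$ under an irrepresentable condition. For large graphs it uses a greedy search, for which no recovery guarantee is given. Cheng et al. (2014) [8] studied the pairwise model with features in high dimensions.

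Ding [9] opens by contrasting graphical models with multi-task learning, in which each response has its own sample. This raises a question: can the graph be learned from such data? The data contain no instance of two responses occurring together. They also leave room for unmeasured features, and the simulations in [9] show that omitting features creates false edges.

Without features, much is known about jointly recorded responses. Bresler (2015) [2] learned bounded degree Ising models in nearly quadratic time. Klivans and Meka (2017) [16] and Hamilton et al. (2017) [13] learned models of order $r$ in time $K^{O(r)}$. These models contain noisy parities, so an exponent that grows with $r$ is believed necessary (Bresler et al. (2014) [3]). Gaitonde et al. (2024) [12] avoided this cost by observing Glauber dynamics. Chandrasekaran and Klivans (2025) [5] learned juntas under Markov random fields with randomly perturbed main effects.

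Partial observation has also been studied. The bounded query algorithm of [13] records a large constant number of responses per subject. Jayakumar et al. (2026) [14] learned Ising models from joint moments of bounded order. Without features, a parity of order $r$ is invisible when only $r-1$ responses are recorded at a time. With unobserved nodes, even pairwise models can encode noisy parities (Bresler et al. (2019) [4]).

Features that affect a single response are a standard tool for identification. Fox and Lazzati (2017) [11] used them for bundles of goods and binary games, and Allen and Rehbeck (2019) [1] used them to identify utility indices from mean demands. Chen et al. (2023) [6] used instruments to learn linear directed networks with hidden confounders. These works do not give efficient recovery of large undirected graphs of arbitrary order.

Our main result, Theorem 4.6, treats three difficulties at once: one response per subject, interactions of any order, and unobserved features. Under assumptions (A1)–(A4) below, which include one independent feature per node, it recovers the graph with the optimal order of sample size in $K$ and in time linear in the data. To our knowledge, it is the first guarantee of this kind. The key fact is that, as long as some neighbors of a node are missing, the feature of at least one missing neighbor improves the marginal regression of that node by a fixed amount.

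Chapter 2 describes the model, and Chapter 3 gives the algorithm. Chapter 4 proves consistency. It also covers nodes that are never recorded, explicit constants, and dependent features. Chapter 5 concludes, and Appendix A contains two technical proofs.

**Table 1.1 Notations**

| Symbol | Description |
|---|---|
| $\Omega$, $N(u)$ | The nodes $\{1,\dots,K\}$; the neighbors of $u$ |
| $n$ | Sample size of each task |
| $X_j$, $h_j$ | The feature of node $j$; its effect, called the link |
| $Z$ | All other features, not necessarily observed |
| $y^\omega$ | $\prod_{j\in\omega}y_j$ |
| $s(t)$ | $e^t/(1+e^t)$ |
| $\Delta_v g(y)$ | The change in $g(y)$ when $y_v$ goes from 0 to 1 |

# Chapter 2. Multivariate Bernoulli Models and Multi-task Data

## 2.1 The Model

Let $X\in[0,1]^K$, and let $Z$ take values in an arbitrary measurable space. The responses $Y\in\{0,1\}^K$ follow

$$
P(Y=y\mid X=x,Z=z)\propto\exp\Big\{\sum_{j}h_j(x_j)y_j+\sum_{\emptyset\ne\omega\subseteq\Omega}f^\omega(z)\,y^\omega\Big\}.\tag{2.1}
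$$

The graph $G$ has the edge $uv$ if $f^\omega\not\equiv0$ for some $\omega\supseteq\{u,v\}$. The log odds of $Y_u$ given everything else is $h_u(x_u)+g_u(y,z)$, where

$$
g_u(y,z)=\sum_{\omega\ni u}f^\omega(z)\,y^{\omega\setminus\{u\}}.
$$

Fix an integer $d\ge1$ and numbers $\lambda\ge1$ and $\sigma,\eta\in(0,1]$. The links belong to the following subset of the cubic spline Reproducing Kernel Hilbert Space on $[0,1]$:

$$
\mathcal H=\{h:\ h(0)=0,\ \|h'\|_\infty\le\lambda,\ \|h''\|_{L^2}\le\lambda,\ \max h-\min h\ge2\sigma\}.
$$

We make four assumptions.

- **(A1)** The degree of $G$ is at most $d$, and $|g_u(y,z)|\le\lambda$ for all $u,y,z$.
- **(A2)** For every edge $uv$ there is a $y$ such that $|\Delta_vg_u(y,z)|\ge\eta$ for all $z$.
- **(A3)** $X_1,\dots,X_K,Z$ are mutually independent, and each $X_j$ has a density at least $\sigma$ on $[0,1]$.
- **(A4)** Each $h_j\in\mathcal H$. If $[\alpha_j,\beta_j]$ is its range, then $P\big(h_j(X_j)\notin[\alpha_j+\sigma,\beta_j-\sigma]\big)\le 1/(2d)$.

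The links, the densities and the law of $Z$ are unknown. The sign in (A2) may change with $z$. For uniform $X_j$ and $h_j(x)=a_jx$, (A4) holds when $4d\sigma\le|a_j|\le\lambda$. Thus the node features may be much weaker than the interactions.

**The data.** Task $u$ consists of $n$ independent copies of $(X,Y_u)$. Different tasks may use different subjects, and we need no relation between their samples.

Some restriction on how the features enter is necessary. If main effects could be arbitrary functions of all of $X$, the empty graph with main effects $\operatorname{logit}E[Y_j\mid X]$ would give every task the same distribution.

## 2.2 Local Models

The data allow us to estimate the marginal regressions

$$
M_{j,A}(x_A)=E[Y_j\mid X_A=x_A],\qquad j\in A,\quad |A|\le2d+1.
$$

All sets $A$ below have at most $2d+1$ elements. We describe these regressions by a class that does not depend on $K$.

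A *table* on $A$ is a positive probability vector $\mu$ on $\{0,1\}^A$ whose log odds $g_j^\mu=\Delta_j\log\mu$ lie in $[-\lambda,\lambda]$. Let $m_j(\mu,t)$ be the probability that $Y_j=1$ under the law proportional to $\mu(y)e^{t\cdot y}$. It extends continuously to $t\in[-\infty,\infty]^A$. Setting $t_j=-\infty$ or $+\infty$ conditions on $Y_j=0$ or $1$. We then say that $j$ is *pinned*.

**Definition 2.1.** A *local model* on $A$ consists of a law $\Lambda$ on tables and links $h\in\mathcal H^A$. Put

$$
F(t)=\int\log\sum_y\mu(y)e^{t\cdot y}\,d\Lambda(\mu),\qquad F_j=\frac{\partial F}{\partial t_j}=\int m_j\,d\Lambda .
$$

Its *regressions* are the functions $F_j(h(x))$, $j\in A$.

For $u\in A$ and $N\subseteq A\setminus\{u\}$ with $|N|\le d$, the class $\mathcal L(A,u,N)$ consists of the local models such that:

1. $\Lambda$-almost surely, $g_u^\mu$ depends only on $y_N$;
2. for each $v\in N$ there is a $y$ with $|\Delta_vg_u^\mu(y)|\ge\eta$, $\Lambda$-almost surely.

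We use three basic properties.

- **Analyticity.** $F$ is real analytic on $\mathbb R^A$. The sum inside the logarithm has positive real part whenever $\sum_j|\operatorname{Im}t_j|<\pi/2$.
- **Lipschitz bound.** Each regression is $\lambda/4$-Lipschitz in each coordinate, because $\partial m_j/\partial t_v$ is a covariance of binary variables.
- **Compactness.** The tables form a compact set, and $\mathcal H$ is compact in $C^1$ by the Arzelà–Ascoli theorem. Conditions 1 and 2 define a finite union of weakly closed sets of laws. Hence $\mathcal L(A,u,N)$ is compact. The regressions depend continuously on $(\Lambda,h)$ in the supremum norm.

**Lemma 2.2.** The functions $M_{j,A}$, $j\in A$, are the regressions of a local model with the true links. If $A\supseteq\{u\}\cup N(u)$, this model lies in $\mathcal L(A,u,N(u))$ and satisfies $\int g_u^\mu(y)\,d\Lambda=Eg_u(y,Z)$.

*Proof.* Let $\Lambda$ be the law of the random vector

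$$
\mu(y_A)\propto\sum_{y_{A^c}}\exp\Big\{\sum_{j\notin A}h_j(X_j)y_j+\sum_\omega f^\omega(Z)y^\omega\Big\}.\tag{2.2}
$$

Then $P(Y_j=1\mid X,Z)=m_j(\mu,h(X_A))$, and $\mu$ is independent of $X_A$. The odds $e^{g_j^\mu}$ is a weighted average of values of $e^{g_j(\cdot,Z)}$, so $\mu$ is a table. If $A\supseteq\{u\}\cup N(u)$, then $g_u^\mu=g_u(\cdot,Z)$. ∎

## 2.3 An Example

**Example 2.3.** Let the only interaction be the parity $\beta\prod_{j\in C}(2y_j-1)$, with $\beta\neq0$ and $|C|\ge3$. Add the terms $t_jy_j$, where $t_j=a(X_j-\frac12)$, $a\ne0$, and $X_j$ is uniform. For $u\in C$, write $\tau_j=\tanh(t_j/2)$ and $\Pi=\tanh(\beta)\prod_{j\in C\setminus\{u\}}\tau_j$. Then

$$
E[2Y_u-1\mid X]=\frac{\tau_u+\Pi}{1+\tau_u\Pi}.
$$

Given only $X_u$ and one other $X_v$ with $v\in C$, the sign of $\Pi$ is symmetric. Averaging over this sign gives

$$
\frac{\tau_u(1-\Pi^2)}{1-\tau_u^2\Pi^2}.
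$$

This is strictly monotone in $|\tau_v|$ when $\tau_u\ne0$. So two features and one response reveal an edge of the parity, whatever its order.

If each $X_j$ were instead a fair coin on $\{0,1\}$, then $\Pi^2$ would be constant and this signal would vanish. Assumptions (A3) and (A4) exclude that case.

# Chapter 3. Graph Learning from Marginal Regressions

## 3.1 Constants and Histograms

Define

$$
B=4e^\lambda,\quad \theta=\frac{\sigma e^{-3\lambda}}{80},\quad \kappa=\eta(\sigma e^{-6\lambda})^{2d},\quad q=\Big(\frac{\sigma\kappa}{2d\lambda}\Big)^d,\quad k=\Big\lceil\frac2\kappa\log\frac2q\Big\rceil .
$$

The signal level $\gamma\in(0,1)$ and the branching bound $b$ are given by

$$
(8e^\lambda)^kB\,\gamma^{\theta^{2d}}=\frac{e^{-2k\lambda}}{8d},\qquad b=\frac{256}{\gamma^2}\Big(\frac{8\lambda(d+1)}{\sigma\gamma}\Big)^{d+1}.\tag{3.1}
$$

A tolerance $\zeta\le\gamma/8$ will be chosen in Chapter 4. None of these numbers depends on $K$.

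Divide $[0,1]$ into $L=\lceil(2d+1)\lambda/\zeta\rceil$ equal intervals. Their products divide $[0,1]^A$ into cells. On each cell, the regression of any local model varies by at most $\zeta/4$. Let $\hat M_{j,A}$ be the cellwise average of $Y_j$ in task $j$, with value 0 on empty cells.

**Lemma 3.1.** Suppose

$$
n\ge 8\zeta^{-2}(L/\sigma)^{2d+1}\log\big(3(2KL)^{2d+1}/\delta\big).\tag{3.2}
$$

Then, with probability at least $1-\delta$, $\|\hat M_{j,A}-M_{j,A}\|_\infty\le\zeta$ for all $A$ and all $j\in A$.

*Proof.* Each cell has probability at least $p_0=(\sigma/L)^{2d+1}$. By Chernoff's bound, it contains at least $np_0/2$ observations, except with probability $e^{-np_0/8}$. In that case Hoeffding's inequality puts its average within $\zeta/2$ of the cell mean, except with probability $2e^{-np_0\zeta^2/4}$. There are at most $(2KL)^{2d+1}$ choices of $j$, $A$ and a cell. ∎

## 3.2 Greedy Search and Local Fitting

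For $u\notin S$, $|S|<d$ and $v\notin S\cup\{u\}$, let $D_u(v\mid S)$ be the largest change in $M_{u,S\cup\{u,v\}}$ that can be produced by changing $x_v$ alone. Let $\hat D_u(v\mid S)$ be the same quantity for the histogram.

A search based on $\hat D_u$ can also select nodes that influence $u$ only indirectly. We remove them by fitting local models. In each class $\mathcal L(A,u,S)$, fix a finite *net* whose regressions approximate those of every member to within $\zeta$. Up to relabeling there are finitely many classes, so the nets do not depend on $K$.

We say that $S$ *fits* $A$ if some member of this net has all its regressions within $2\zeta$ of the histograms $\hat M_{j,A}$, $j\in A$, at all cell centers.

> **Algorithm 1.** Do the following for each node $u$.
>
> 1. **Search.** Start with $\mathcal S=\{\emptyset\}$. For $i=0,\dots,d-1$ and each $S\in\mathcal S$ of size $i$, add every $S\cup\{v\}$ with $\hat D_u(v\mid S)\ge\gamma/2$. Declare failure if some $S$ has more than $b$ extensions.
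> 2. **Selection.** Let $\hat N(u)$ be a set $S\in\mathcal S$ that fits $\{u\}\cup S\cup S'$ for every $S'\in\mathcal S$. Declare failure if there is none.
> 3. **Estimation.** Take a net member $(\hat\Lambda,\hat h)$ that gives the fit on $A=\{u\}\cup\hat N(u)$, and report $\hat h_u$. For each $\omega\subseteq A$ with $|\omega|\ge2$ and least element $u$, report
> $$\hat f^\omega=\sum_{\omega'\subseteq\omega\setminus\{u\}}(-1)^{|\omega|-1-|\omega'|}\int g_u^\mu(\mathbf 1_{\omega'})\,d\hat\Lambda .\tag{3.3}$$

All unreported interactions are estimated by zero.

The family $\mathcal S$ has at most $(b+1)^d$ members, and histograms are computed only when needed. Hence one node costs $O(Kn)$ operations. The total is $O(K^2n)$, which is the order of the size of the data.

# Chapter 4. Consistency Results

The proofs adapt several earlier ideas. Chen and Meka (2020) [7] used the fact that a large value of a Gaussian polynomial forces its relevant inputs to be large. We apply a related maximum principle to an odds that is never observed. Proposition 4.3(a) is similar in form to the leap one property of Joshi et al. (2024) [15]. Analyticity was used to identify logit mixtures by Fox et al. (2012) [10]. Identifying links by symmetry of cross derivatives follows Allen and Rehbeck (2019) [1], and (4.3) is a special regressor formula in the sense of Lewbel (2000) [17].

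## 4.1 Continuation and Extreme Odds

A *box* is a product of intervals $[\alpha_j,\beta_j]\subseteq[-\lambda,\lambda]$, each of length at least $2\sigma$. The ranges of links in $\mathcal H$ form a box.

Let $A$ be the disjoint union of $\{u\}$, $S$ and $R$. Write $r(\mu,y_S,t_R)$ for the odds of $Y_u=1$ when $t_u=0$ and $S$ is pinned to $y_S$. Under this pinning,

$$
m_u=s(t_u+\log r)=\sum_{i\ge1}(-1)^{i-1}r^ie^{it_u}\qquad(t_u<-\lambda).\tag{4.1}
$$

The first lemma says that values on a box control the pinned limits and the moments of $r$.

**Lemma 4.1.** Let $|S|<2d$. Let $\nu$ be a signed measure on pairs $(\mu,t_R)$ with total variation at most 1, and put $\Phi(t_u,t_S)=\int m_u(\mu,t)\,d\nu$. Suppose $|\Phi|\le B\varepsilon$ on a box, where $0<\varepsilon\le1$. Then $|\Phi|\le B\varepsilon^{\theta^{2d}}$ everywhere, including at pinned coordinates. Moreover, for every $y_S$,

$$
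\Big|\int r(\mu,y_S,t_R)^k\,d\nu\Big|\le(8e^\lambda)^kB\,\varepsilon^{\theta^{2d}}.
$$

*Proof.* See Appendix A.1.

The second lemma says that the odds can be near its maximum only when some feature effect is extreme.

**Lemma 4.2.** Let $1\le|R|\le d$, and suppose the following.

- The table $\mu$ satisfies $|\Delta_vg_u^\mu(y)|\ge\eta$ for some $v\in R$ and some $y$.
- $H$ is a random point of a box in $\mathbb R^R$. For each vertex of the box, with probability at least $q$, every coordinate of $H$ is within $\kappa/(2d)$ of that vertex.
- $\varphi\ge-\frac12$ is a bounded random variable, and $\varphi\ge\frac12$ whenever some $H_j\notin[\alpha_j+\frac\sigma2,\beta_j-\frac\sigma2]$.

Then $E[r(\mu,y_S,H)^k\varphi]\ge\frac12e^{-2k\lambda}$.

*Proof.* See Appendix A.2.

## 4.2 Finding One Neighbor at a Time

**Proposition 4.3.**

(a) Under (A1)–(A4), if $S\subsetneq N(u)$, then some $v\in N(u)\setminus S$ has $D_u(v\mid S)\ge\gamma$.

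(b) For a model in $\mathcal L(A,u,N)$, a node $v\in A\setminus\{u\}$ belongs to $N$ if and only if $F_u$ depends on $t_v$ under some pinning of $A\setminus\{u,v\}$.

(c) For models in $\mathcal L(A,u,N)$ and $\mathcal L(A,u,\tilde N)$ with $N\ne\tilde N$, the supremum of $|F_u-\tilde F_u|$ on any box exceeds $\gamma$.

*Proof.* (a) Let $A=\{u\}\cup N(u)$ and $R=N(u)\setminus S$, and let $\mu$ be the table (2.2). Choose $y$ from (A2) for one edge between $u$ and $R$. For $v\in R$, put $H_v=h_v(X_v)$. Let $\varphi_v$ be the indicator of $\{H_v\notin[\alpha_v+\sigma,\beta_v-\sigma]\}$ minus its mean.

Condition on $(X_{A^c},Z)$, which fixes $\mu$. By (A4), $\varphi=\sum_{v\in R}\varphi_v$ satisfies the third condition of Lemma 4.2. Since $h_v$ is $\lambda$-Lipschitz, $H_v$ is within $\kappa/(2d)$ of a given end of its range with probability at least $\sigma\kappa/(2d\lambda)$. This gives the second condition.

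Apply the lemma and average over $(X_{A^c},Z)$. Some $v\in R$ then satisfies

$$
E[r(\mu,y_S,H)^k\varphi_v]\ge e^{-2k\lambda}/(2d).
$$

Put $\Phi(t_u,t_S)=E[m_u(\mu,(t_u,t_S,H))\varphi_v]$. If $|\Phi|\le\gamma$ on the box of ranges, then Lemma 4.1 and (3.1) bound this moment by $e^{-2k\lambda}/(8d)$, a contradiction. Hence

$$
|\Phi(h_u(x_u),h_S(x_S))|>\gamma\quad\text{for some }(x_u,x_S).\tag{4.2}
$$

The left side equals $|E[M_{u,S\cup\{u,v\}}(x_u,x_S,X_v)\varphi_v]|$. It is at most $D_u(v\mid S)$, because $\varphi_v$ is centered and $|\varphi_v|\le1$.

(b) Take $R=\{v\}$ and $S=A\setminus\{u,v\}$. If $v\notin N$, the pinned odds $r$ does not depend on $t_v$.

Suppose $v\in N$. Let $H$ take the two endpoints and the midpoint of a one-dimensional box, with probabilities $\frac14,\frac14,\frac12$. Let $\varphi=\frac12$ at the endpoints and $\varphi=-\frac12$ at the midpoint, so that $E\varphi=0$. With $y$ from Definition 2.1, Lemma 4.2 gives

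$$
\int E[r^k\varphi]\,d\Lambda\ge\tfrac12e^{-2k\lambda}.
$$

By (4.1), the pinned function $t_u\mapsto E[F_u\varphi]$ is not identically zero. So the pinned $F_u$ depends on $t_v$.

(c) By symmetry, assume that $v\in N\setminus\tilde N$. Take $H$ and $\varphi$ as in (b), on the $v$-th side of the box, and put $\Phi=E[(F_u-\tilde F_u)\varphi]$. The corresponding signed measure has total variation at most 1.

After pinning, the second model contributes zero to the $k$-th moment. The moment is therefore at least $\frac12e^{-2k\lambda}$. By Lemma 4.1 and (3.1), $|\Phi|$ exceeds $\gamma$ somewhere on the box. ∎

**Lemma 4.4.** Under (A1)–(A4), for each $u$ and $S$, at most $b$ nodes $v$ have $D_u(v\mid S)\ge\gamma/4$.

*Proof.* Let $W_v=M_{u,S\cup\{u,v\}}-M_{u,S\cup\{u\}}$. This is the projection of $Y_u$ on the functions of $(X_u,X_S,X_v)$ that have mean zero given $(X_u,X_S)$. By independence, these subspaces are orthogonal for different $v$. Thus $\sum_vEW_v^2\le1$.

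If $D_u(v\mid S)\ge\gamma/4$, then $|W_v|\ge\gamma/8$ at some point. The function $W_v$ is $\lambda/2$-Lipschitz in each of at most $d+1$ coordinates. So $|W_v|\ge\gamma/16$ on a cube of side $\gamma/(8\lambda(d+1))$. By (A3), $EW_v^2\ge1/b$. ∎

## 4.3 Consistency with Non-parametric Links

Pinning extrapolates in $t_j=h_j(x_j)$, and $h_j$ is unknown. The next lemma recovers the links by comparing different tasks.

**Lemma 4.5.** Suppose models in $\mathcal L(A,u,N)$ and $\mathcal L(A,u,\tilde N)$ have the same regressions for all $j\in A$. Then $N=\tilde N$. If $N\ne\emptyset$, then also $h_u=\tilde h_u$, and $\int g_u^\mu(y)\,d\Lambda=\int g_u^\mu(y)\,d\tilde\Lambda$ for all $y$.

*Proof.* Write $F_{uv}=\partial^2F/\partial t_u\partial t_v$, and let $T=\{v\ne u:F_{uv}\not\equiv0\}$. By analyticity, $v\in T$ exactly when the regression of $u$ depends on $x_v$. So both models have the same set $T$. If $T=\emptyset$, Proposition 4.3(b) gives $N=\tilde N=\emptyset$.

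Otherwise fix $v\in T$. Differentiate the regression of $u$ in $x_v$, and the regression of $v$ in $x_u$:

$$
F_{uv}(h(x))\,h_v'=\tilde F_{uv}(\tilde h(x))\,\tilde h_v',\qquad F_{uv}(h(x))\,h_u'=\tilde F_{uv}(\tilde h(x))\,\tilde h_u'.
$$

Put $W(x_u,x_v)=h_v'\tilde h_u'-h_u'\tilde h_v'$. These identities give $F_{uv}(h(x))W=0$ and $\tilde F_{uv}(\tilde h(x))W=0$.

Suppose $h_u'h_v'\ne0$ at $(x_u,x_v)$. Take any neighborhood of this point and leave the other coordinates free. Its image under $h$ has an interior point, so the non-zero analytic function $F_{uv}$ cannot vanish on the whole image. Thus every such neighborhood contains a zero of $W$, and $W(x_u,x_v)=0$ by continuity. In the same way, $W=0$ wherever $\tilde h_u'\tilde h_v'\ne0$.

The same argument gives a point $x^0$ at which $F_{uv}(h(x))\,h_u'h_v'\ne0$. By the two identities, $\tilde h_u'$ and $\tilde h_v'$ are non-zero there, and the ratios $\tilde h_u'/h_u'$ and $\tilde h_v'/h_v'$ have a common value $c\ne0$.

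For any $x_v$, either $h_v'=\tilde h_v'=0$, or one of them is non-zero and $W(x_u^0,x_v)=0$. In both cases $\tilde h_v'=ch_v'$. Similarly $\tilde h_u'=ch_u'$. The links vanish at 0, so $\tilde h_v=ch_v$ and $\tilde h_u=ch_u$. The last equation shows that $c$ is the same for all $v\in T$.

Now $F_u(t)=\tilde F_u(ct)$ on a box, and hence on $\mathbb R^A$. Every local model satisfies $s(t_u-\lambda)\le F_u(t)\le s(t_u+\lambda)$. Therefore $|ct_u-t_u|\le2\lambda$ for all $t_u$, which forces $c=1$. So $F_u=\tilde F_u$, and $N=\tilde N$ by Proposition 4.3(b).

Finally, pin $A\setminus\{u\}$ to $y$. Since $\int_{\mathbb R}[s(t+a)-s(t)]\,dt=a$, we have

$$
\int g_u^\mu(y)\,d\Lambda=\int_{\mathbb R}\big[F_u-s(t_u)\big]\,dt_u .\tag{4.3}
$$

The right side is the same for both models. ∎

**Theorem 4.6.** Fix $d,\lambda,\sigma,\eta$ and $\epsilon\in(0,1)$. There are constants $\zeta$ and $C$, depending only on these numbers, with the following property. Let $K\ge2$ and $0<\delta<1/2$, let the model satisfy (A1)–(A4), and let every task have $n\ge C\log(K/\delta)$ observations. Then Algorithm 1 uses at most $CK^2n$ operations, and with probability at least $1-\delta$:

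1. $\hat N(u)=N(u)$ for every $u$;
2. $|\hat f^\omega-Ef^\omega(Z)|\le\epsilon$ for every $\omega$ with $|\omega|\ge2$;
3. $\|\hat h_u-h_u\|_\infty\le\epsilon$ for every node $u$ that is not isolated.

*Proof.* *Choice of $\zeta$.* Call a pair in $\mathcal L(A,u,N)\times\mathcal L(A,u,\tilde N)$ *bad* if $N\ne\tilde N$, or if $N=\tilde N\ne\emptyset$ and

$$
\max\Big\{\|h_u-\tilde h_u\|_\infty,\ \ 2^d\max_y\Big|\int g_u^\mu(y)\,d(\Lambda-\tilde\Lambda)\Big|\Big\}\ge\epsilon .
$$

The bad pairs form a compact set. The supremum distance between their regressions is continuous, and it is positive by Lemma 4.5. Up to relabeling there are finitely many choices of $(A,u,N,\tilde N)$. So we can choose $\zeta\le\gamma/8$ such that this distance exceeds $4\zeta$ for every bad pair. Choose $C$ so that (3.2) holds, and work on the event of Lemma 3.1.

*Search.* We have $|\hat D_u-D_u|\le2\zeta\le\gamma/4$. By Lemma 4.4, the search does not fail. By Proposition 4.3(a), every proper subset of $N(u)$ in $\mathcal S$ is extended to a larger subset of $N(u)$. Hence $N(u)\in\mathcal S$.

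*Selection.* By Lemma 2.2, $N(u)$ fits every $A\supseteq\{u\}\cup N(u)$, so it passes step 2.

Suppose a set $S$ passes step 2. Then $S$ fits $A=\{u\}\cup S\cup N(u)$. The fitted regressions are within $3\zeta$ of the true ones at the cell centers, and hence within $4\zeta$ everywhere. The fitted and true local models are therefore not a bad pair, so $S=N(u)$.

*Estimation.* For the same reason, the model in step 3 and the true local model are not a bad pair. This gives conclusion 3. With the true $\Lambda$, formula (3.3) equals $Ef^\omega(Z)$ by Möbius inversion, and it has at most $2^d$ terms. Every unreported interaction is identically zero. This gives conclusion 2.

The operation count was given in Section 3.2. ∎

When the interactions do not depend on $Z$, conclusion 2 estimates the interactions themselves. The order of the sample size in $K$ cannot be improved.

**Proposition 4.7.** Let $\sigma\le\lambda/(4d)$, let $K$ be large and even, and let the tasks be independent. Any method that recovers $G$ with probability at least $1/2$ for every model satisfying (A1)–(A4) needs $n\ge c\log K$, where $c>0$ is an absolute constant.

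*Proof.* Take uniform features and $h_j(x)=\lambda x$. Let $G$ be a uniformly random perfect matching, with $f^{\{u,v\}}=\eta$ on its edges and all other $f^\omega=0$. There are at least $(K/2)!$ matchings. The features are independent of $G$, so the data carry at most $Kn$ bits about it. Fano's inequality gives the result. ∎

## 4.4 Linear Links and Known Links

For linear links, the comparison between tasks is unnecessary.

**Theorem 4.8.** Assume (A1)–(A4), with $h_j(x)=a_jx$ and unknown slopes. There is a constant $C=C(d,\lambda,\sigma,\eta)$ such that $N(u)$ can be recovered from **task $u$ alone**, with probability at least $1-\delta$, using $n\ge C\log(K/\delta)$ observations and $CKn$ operations.

*Proof.* Restrict the local models to linear links, which again gives compact classes. Define fitting through the regression of $u$ only.

Suppose two such models have the same regression of $u$. Then $F_u(t)=\tilde F_u((c_jt_j)_{j\in A})$ on a box, where $c_j=\tilde a_j/a_j\ne0$. By analyticity this holds everywhere. The criterion in Proposition 4.3(b) is unchanged by such a scaling, so $N=\tilde N$.

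Now repeat the first three parts of the proof of Theorem 4.6, calling a pair bad when $N\ne\tilde N$. ∎

Thus the whole graph can be recovered if each edge has at least one endpoint whose task is available. The other responses need never be recorded, although their features must be.

**Theorem 4.9.** Assume (A1)–(A4), and suppose that the links are known. There is an absolute constant $C_0$ such that, with $a=(e^\lambda/\sigma)^{C_0d}$, conclusions 1 and 2 of Theorem 4.6 can be attained with probability at least $1-\delta$ whenever

$$
n\ge\exp(a/\eta^2)\,\epsilon^{-a}\log(K/\delta).
$$

The cost is again $O(K^2n)$, and the estimates at $u$ use only task $u$.

*Proof.* Use local models with the known links, and fit only the regression of $u$. Choose the nets so that they approximate $F_u$ to within $\zeta$ on $[-\lambda,\lambda]^A$. They then do not depend on the links. Since $4\zeta<\gamma$, Proposition 4.3(c) makes the selection step correct.

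In step 3, the true and fitted models satisfy $|F_u-\hat F_u|\le4\zeta$ on a box. Lemma 4.1, applied to half their difference, gives $|F_u-\hat F_u|\le2B\zeta^{\theta^{2d}}$ everywhere. Both functions lie between $s(t_u-\lambda)$ and $s(t_u+\lambda)$, so also $|F_u-\hat F_u|\le e^{\lambda-|t_u|}$.

Inserting the geometric mean of these two bounds in (4.3) gives an error of at most $12e^\lambda\zeta^{\theta^{2d}/2}$. It therefore suffices to take

$$
\zeta=\min\Big\{\frac\gamma8,\ \Big(\frac{\epsilon}{12\cdot2^de^\lambda}\Big)^{2/\theta^{2d}}\Big\}.
$$

The definitions give $\theta^{-2d}=(e^\lambda/\sigma)^{O(d)}$ and $k\le(e^\lambda/\sigma)^{O(d)}\eta^{-2}$. Hence $\log(1/\gamma)\le(e^\lambda/\sigma)^{O(d)}\eta^{-2}$. Substitution in (3.2) completes the proof. ∎

## 4.5 Dependent Features

The node features need not be independent of one another if their law is known, as in a designed experiment.

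**Theorem 4.10.** Theorems 4.6 and 4.8 remain true, for a modified algorithm, if (A3) is replaced by the following conditions.

- $X$ is independent of $Z$ and has a known density with $p(x_j\mid x_{\Omega\setminus\{j\}})\ge\sigma$.
- The probability bound in (A4) holds conditionally on $X_{\Omega\setminus\{j\}}$.

Here, evaluating a conditional density or interval probability of this known law counts as one operation.

*Proof.* Define $M_{j,A}(x_A)=E[m_j(\mu,h(x_A))]$, with $\mu$ from (2.2). Lemma 2.2 holds for these functions. For a cell $c$ of $[0,1]^A$, let

$$
w_c(X)=\frac{L^{|A|}\,\mathbf 1\{X_A\in c\}}{p(X_A\mid X_{A^c})}\le(L/\sigma)^{|A|}.
$$

Then $E[Y_jw_c]$ is the average of $M_{j,A}$ over $c$. Use its sample version as the histogram. Hoeffding's inequality gives Lemma 3.1 with a different constant. Selection and estimation are therefore unchanged.

It remains to modify the search. Decrease $\zeta$, if necessary, so that $\lambda/L\le\sigma/2$. For a grid interval $I$ and a cell $c$ of $[0,1]^{S\cup\{u\}}$, put

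$$
\psi_{v,I}=\mathbf 1\{X_v\in I\}-P\big(X_v\in I\mid X_j:\ j<v,\ j\notin S\cup\{u\}\big),\qquad T_{v,c,I}=E[Y_u\,w_c\,\psi_{v,I}].
$$

With $O(\log(K/\delta))$ observations, all these means can be estimated to within $\gamma/(8L)$. Extend $S$ by $v$ when some $|\hat T_{v,c,I}|\ge\gamma/(4L)$.

For fixed $c$ and $I$, the variables $\psi_{v,I}$ are martingale differences in $v$, and so they are orthogonal. Bessel's inequality gives $\sum_vT_{v,c,I}^2\le(L/\sigma)^{2d}$. Hence the number of extensions of $S$ is bounded by a constant, which we use in place of $b$.

Finally, let $S\subsetneq N(u)$. For $v\in N(u)\setminus S$, let $\varphi_v$ be the sum of $\psi_{v,I}$ over the intervals on which $h_v$ somewhere leaves $[\alpha_v+\frac\sigma2,\beta_v-\frac\sigma2]$. On these intervals $h_v\notin[\alpha_v+\sigma,\beta_v-\sigma]$, so their conditional probability is at most $1/(2d)$.

Thus $\sum_v\varphi_v$ satisfies the third condition of Lemma 4.2. The lower bound on the conditional densities gives the second condition, given $(X_{A^c},Z)$. The proof of (4.2) now applies without change.

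For some $v\in N(u)\setminus S$, the function in (4.2) therefore has an average of absolute value at least $\gamma/2$ on some cell $c$. This average is a sum of at most $L$ numbers $T_{v,c,I}$. One of them has absolute value at least $\gamma/(2L)$, so the search extends $S$ by $v$. ∎

# Chapter 5. Concluding Remarks

Under (A1)–(A4), the marginal regressions of an MVB model determine its graph and its mean interactions of all orders. The feature of a node gives access to higher moments of its unobserved odds, and these moments let a greedy search find neighbors one at a time. Comparing tasks then identifies the links and removes the indirect neighbors.

The results have three main limitations.

- Every node needs a feature that is excluded from the other log odds ratios and is independent of the unobserved features.
- The constants are very large. For unknown links we prove only that a suitable tolerance $\zeta$ exists. The theorems establish the dependence on $K$, and we make no claim about practical sample sizes.
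- For dependent features, the law of $X$ must be known.

It would be useful to obtain singly exponential constants, and to allow each feature to act on several nodes with unknown coefficients.

# Appendix A: Technical Proofs

## A.1 Proof of Lemma 4.1

*One variable.* Consider

$$
\phi(t)=\int\big[a_0+(a_1-a_0)s(t+\rho)\big]\,d\nu,\tag{A.1}
$$

where $a_0,a_1\in[0,1]$, $|\rho|\le\lambda$, and $\nu$ has total variation at most 1. Suppose $|\phi|\le B\varepsilon$ on an interval of length $2\sigma$ in $[-\lambda,\lambda]$. We claim that

$$
\sup_{t\in[-\infty,\infty]}|\phi(t)|\le B\varepsilon^\theta,\qquad\Big|\int(a_1-a_0)e^{k\rho}\,d\nu\Big|\le(8e^\lambda)^kB\varepsilon^\theta.\tag{A.2}
$$

Put $w=\tanh(t/2)$ and $\tau=\tanh(\rho/2)$. Then

$$
s(t+\rho)=\frac{(1+w)(1+\tau)}{2(1+w\tau)}.
$$

Let $\varrho=1+e^{-\lambda}$. For complex $|w|\le\varrho$, we have $|1+w\tau|\ge1-\varrho\tanh(\lambda/2)=e^{-\lambda}$. So $\phi$, as a function of $w$, is holomorphic on this disc and bounded by $1+3e^\lambda\le B$. Since $dw/dt\ge e^{-|t|}/2$, the given interval maps to an interval $I\subset[-1,1]$ of length at least $\sigma e^{-\lambda}$.

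Consider the Green potential

$$
V(w)=\int_I\Gamma(w,x)\,dx,\qquad\Gamma(w,x)=\log\frac{|\varrho^2-xw|}{\varrho\,|w-x|}.
$$

It is continuous on the closed disc, harmonic off $I$, and zero on the boundary circle. Since $\Gamma(w,x)\le\log(3/|w-x|)$, we have $V\le\int_{-1}^1\log(3/|x|)\,dx<5$.

For $|w|\le1+e^{-\lambda}/2$ and $x\in I$,

$$
2\Gamma\ge1-e^{-2\Gamma}=\frac{(\varrho^2-|w|^2)(\varrho^2-x^2)}{|\varrho^2-xw|^2}\ge\frac{e^{-\lambda}\cdot2e^{-\lambda}}{16}.
$$

Hence $V/5\ge\sigma e^{-3\lambda}/80=\theta$ on this smaller disc.

The function $\log(|\phi|/B)+(V/5)\log(1/\varepsilon)$ is subharmonic off $I$. It is non-positive on $I$ and on the circle $|w|=\varrho$. The maximum principle gives

$$
|\phi|\le B\varepsilon^\theta\qquad\text{for }|w|\le1+e^{-\lambda}/2.
$$

This proves the first part of (A.2).

Now put $\xi=e^t$, so that $w=(\xi-1)/(\xi+1)$. The disc $|\xi|\le e^{-\lambda}/8$ maps into $|w|\le1+e^{-\lambda}/2$. The coefficient of $\xi^k$ in $\phi$ is $(-1)^{k-1}\int(a_1-a_0)e^{k\rho}\,d\nu$. Cauchy's estimate proves the second part.

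*Several variables.* Fix all coordinates except $t_j$, allowing infinite values. Conditioning on $Y_j$ gives

$$
m_u=a_0+(a_1-a_0)s(t_j+\rho).
$$

Here $a_i=P(Y_u=1\mid Y_j=i)$ does not depend on $t_j$, and $e^\rho$ is a weighted average of values of $e^{g_j^\mu}$. Thus $\Phi$ has the form (A.1) in each coordinate.

Apply (A.2) to the coordinates of $S$, one after another, and then to $t_u$. Each application frees one coordinate from the box and replaces $\varepsilon$ by $\varepsilon^\theta$. There are at most $2d$ applications, which gives the first assertion. In the last application, with $S$ pinned, we have $a_0=0$, $a_1=1$ and $e^\rho=r$. This gives the moment bound. ∎

## A.2 Proof of Lemma 4.2

Let $\pi$ be the law of $Y_R$ under $\mu$, given $Y_u=0$ and $Y_S=y_S$. For $a\in\{0,1\}^R$, let $J(a)=\exp g_u^\mu(y_S,a)$. With $\xi_j=e^{t_j}$,

$$
r(t)=\frac{\sum_a\pi(a)J(a)\xi^a}{\sum_a\pi(a)\xi^a}.
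$$

We have $\pi(a)\ge(2e^\lambda)^{-d}$, $e^{-\lambda}\le J\le e^\lambda$, and $\max J-\min J\ge\eta e^{-\lambda}$.

Let $Q$ be the box, and let $Q'=\prod_j[\alpha_j+\frac\sigma2,\beta_j-\frac\sigma2]$. The function $r$ is monotone in each coordinate when the others are fixed. So its maximum $r^*$ over $Q$ is attained at a vertex.

*A gap on $Q'$.* The polynomial

$$
U(\xi)=\sum_a\pi(a)\big(r^*-J(a)\big)\xi^a
$$

is affine in each variable and non-negative for $t\in Q$. Let $U^*$ be its largest value at a vertex, and put $p=\sigma e^{-2\lambda}$.

For $t\in Q'$, each $\xi_j$ is a convex combination of $e^{\alpha_j}$ and $e^{\beta_j}$, with both weights at least $p/2$. Hence $U(\xi)\ge(p/2)^dU^*$ there.

Next, an affine function bounded in absolute value by $m$ at $e^{\alpha_j}$ and $e^{\beta_j}$ has both coefficients bounded by $m/p$. This follows from $e^{\beta_j}-e^{\alpha_j}\ge2\sigma e^{-\lambda}$. Applying it to each variable shows that all coefficients of $U$ are bounded by $p^{-d}U^*$.

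On the other hand, some coefficient has absolute value at least $(2e^\lambda)^{-d}\eta e^{-\lambda}/2$. Since $\sum_a\pi(a)\xi^a\le e^{\lambda d}$ and $r^*\le e^\lambda$, we obtain on $Q'$

$$
1-\frac{r(t)}{r^*}\ge\eta\,\sigma^{2d}\,2^{-2d-1}e^{-6\lambda d-2\lambda}\ge\kappa .
$$

Thus $r\le r^*e^{-\kappa}$ on $Q'$.

*The moment.* Each derivative $\partial\log r/\partial t_j$ is a difference of two probabilities, so it lies in $[-1,1]$. With probability at least $q$, every coordinate of $H$ is within $\kappa/(2d)$ of the maximizing vertex. On this event $r(H)\ge r^*e^{-\kappa/2}$, and in particular $H\notin Q'$.

We have $\varphi\ge\frac12$ off $Q'$ and $\varphi\ge-\frac12$ on $Q'$. Therefore

$$
E[r(H)^k\varphi]\ge\tfrac12(r^*)^ke^{-k\kappa}\big(qe^{k\kappa/2}-1\big)\ge\tfrac12e^{-k(\lambda+\kappa)}\ge\tfrac12e^{-2k\lambda},
$$

by the choice of $k$. ∎

# References

[1] R. Allen and J. Rehbeck. Identification with additively separable heterogeneity. *Econometrica*, 2019.

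[2] G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.

[3] G. Bresler, D. Gamarnik and D. Shah. Structure learning of antiferromagnetic Ising models. *NIPS*, 2014.

[4] G. Bresler, F. Koehler and A. Moitra. Learning restricted Boltzmann machines via influence maximization. *STOC*, 2019.

[5] G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. arXiv:2506.00764, 2025.

[6] L. Chen, C. Li, X. Shen and W. Pan. Discovery and inference of a causal network with hidden confounding. arXiv:2309.09420, 2023.

[7] S. Chen and R. Meka. Learning polynomials of few relevant dimensions. arXiv:2004.13748, 2020.

[8] J. Cheng, E. Levina, P. Wang and J. Zhu. A sparse Ising model with covariates. *Biometrics*, 2014.

[9] S. Ding. *Learning Graph Structure with Parametric and Non-Parametric Models*. PhD thesis, University of Wisconsin–Madison, 2012. See also arXiv:1104.5256.

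[10] J. Fox, K. Kim, S. Ryan and P. Bajari. The random coefficients logit model is identified. *Journal of Econometrics*, 2012.

[11] J. Fox and N. Lazzati. A note on identification of discrete choice models for bundles and binary games. *Quantitative Economics*, 8:1021–1036, 2017.

[12] J. Gaitonde, A. Moitra and E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. arXiv:2409.05284, 2024.

[13] L. Hamilton, F. Koehler and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. *NIPS*, 2017.

[14] A. Jayakumar, S. Shukla, M. Vuffray, A. Lokhov and S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.

[15] N. Joshi, T. Misiakiewicz and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622, 2024.

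[16] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[17] A. Lewbel. Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics*, 2000.
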